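# The Accuracy of the *U*-statistics-based Test of Missing Completely at Random: Sharp Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić's test of Missing Completely at Random uses a statistic $A_n$ built from the covariances between $p$ complete variables and $q$ response indicators. Under finite fourth moments, $A_n$ is known to converge to the $\chi^2_{pq}$ distribution. We determine the rate of this convergence under the same assumptions. The Kolmogorov error is $O(n^{-1/2})$ for $pq=1$, $O(n^{-3/4})$ for $pq=2$ and $O(n^{-1})$ for all $pq\ge3$. The first two rates are attained by binary data, and the third is the exact order for every distribution. No smoothness of the data is assumed. For quadratic forms of sums of independent vectors the rate $n^{-1}$ requires five degrees of freedom, so $A_n$ can converge faster than its own linearization.

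## 1 Introduction

Whether incomplete records can safely be discarded depends on why they are incomplete. An analysis therefore often begins with a test of the hypothesis that the data are missing completely at random (MCAR). Aleksić [1] proposed such a test and proved that its statistic $A_n$ has a $\chi^2_{pq}$ limit. The construction was extended to partially observed variables in [2]. Neither paper bounds the error of the approximation, which determines how far the true size can be from the nominal one.

We prove that, under the assumptions of [1],
$$\Delta_n:=\sup_x\big|\mathbf P(A_n\le x)-\mathbf P(\chi^2_{pq}\le x)\big|\le Cn^{-\gamma},\qquad \gamma=\min\Big\{1,\frac{pq+1}{4}\Big\},$$
and that $\gamma$ cannot be increased for any $p$ and $q$. The rest of this section reviews earlier work and fixes the notation. Section 2 derives the upper bound (Theorem 1), Section 3 gives the lower bounds (Theorem 2), and Section 4 treats Little's test.

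### 1.1 Chi-squared approximations

Consider the squared norm of a standardized sum of IID vectors in $\mathbb R^d$ with finite fourth moments. Esseen [6] showed that its distance from $\chi^2_d$ is $O(n^{-d/(d+1)})$. Bentkus and Götze [3] obtained $O(n^{-1})$ for $d\ge9$, and Götze and Zaitsev [8] for $d\ge5$. As explained in [8], the condition $d\ge5$ cannot be relaxed, and the case $d=2$ is tied to the circle problem, whose conjectured solution corresponds to the exponent $3/4$. Recent bounds for independent sums are given in [11, 14].

Bounds of order $n^{-1}$ in low dimensions are available for smooth test functions, for example for Friedman's statistic [7]. The statistic $A_n$ is $n$ times Pillai's trace, and expansions for this trace in nonnormal linear models appear in [13]. Such expansions are usually justified by higher moments and a Cramér-type smoothness condition, which excludes discrete data.

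We get below five degrees of freedom by using the randomness of the estimated means and covariances in $A_n$, which damps the lattice oscillations. A related effect of unequal sample sizes on sums of univariate lattice means was studied by Decrouez and Hall [5]. The use of the Fourier transform of a ball, and the argument for (10) below, are due to Esseen [6].

### 1.2 Framework and the test statistic

We observe $n$ IID rows. Each has a complete part $X\in\mathbb R^p$ and $q$ incomplete variables with response indicators $R\in\{0,1\}^q$. Under MCAR, $X$ and $R$ are independent. We assume throughout:

**(A)** The data are MCAR, $\mathbf E|X|^4<\infty$, and $\mathbf{Cov}(X)$ and $\mathbf{Cov}(R)$ are nonsingular.

The statistic of [1] is the standardized quadratic form in the $pq$ sample covariances between $X$ and $R$. In terms of sample covariance matrices with divisor $n$, it is
$$A_n=n\operatorname{tr}\big(\tilde\Sigma_{XX}^{-1}\tilde\Sigma_{XR}\tilde\Sigma_{RR}^{-1}\tilde\Sigma_{RX}\big).$$
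We put $A_n=0$ if an inverse does not exist. Since $A_n/n$ is a sum of squared canonical correlations, $A_n\le np$.

We write $d=pq$ and identify $p\times q$ matrices with $\mathbb R^d$. The vector $Z$ is standard normal in $\mathbb R^d$, with density $\varphi$. A prime on a random variable denotes an independent copy. The positive constants $c,C$ depend only on the laws of $X$ and $R$ and may change from line to line. For a radius $r$, $C_r$ stands for $C(1+r)^C$. It suffices to consider large $n$.

## 2 The rate of convergence

We write the probability of a ball as a Fourier integral. Low frequencies produce the $\chi^2$ law with error $O(n^{-1})$, and high frequencies produce the exponent $\gamma$. The case $d=3$ is borderline and needs a further argument.

### 2.1 A Fourier representation

By affine invariance we may assume $\mathbf EX=0$ and $\mathbf{Cov}(X)=I$, and replace $R$ by its standardized version $\xi$. Let $e_0,\dots,e_J$ be the values that $\xi$ takes with positive probability. The differences $e_j-e_0$ span $\mathbb R^q$. Let $N\in\mathbb Z^J$ count the occurrences of $e_1,\dots,e_J$, and put
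$$\bar u=\mathbf EN/n,\qquad L=n^{-1/2}(N-n\bar u).$$
The sample covariance matrix of $\xi$ is $\Gamma(N/n)$, where $\Gamma$ is a matrix polynomial with $\Gamma(\bar u)=I$. Write $V=\tilde\Sigma_{XX}$, and let $Q=Q(V,u)$ be the operator $\theta\mapsto V\theta\,\Gamma(u)$ on $\mathbb R^d$. Then $A_n=|S|^2$, where
$$S=Q(V,N/n)^{-1/2}M,\qquad M=\frac1{\sqrt n}\sum_i(X_i-\bar X)\xi_i^T=\frac1{\sqrt n}\sum_iX_i(\xi_i-\bar\xi)^T.$$

Put $U=n^{-1/2}\big|\sum_i(X_i,\,X_iX_i^T-I)\big|$, so that $\mathbf EU^2\le C$. Let $G_0=\{\max_i|X_i|\le\sqrt n\}$, and let $G$ be the part of $G_0$ on which
$$U\le\frac{\sqrt n}4,\qquad \frac1n\sum_{i:\,|X_i|\le b_0}\binom1{X_i}\binom1{X_i}^T\succeq\frac12I.$$
For a sufficiently large constant $b_0$, Markov's inequality gives $\mathbf P(G^c)\le C/n$. On $G$ we have $|\bar X|\le1/4$ and $\|V-I\|\le2U/\sqrt n\le1/2$. Fix a smooth $\rho:\mathbb R^J\to[0,1]$ that equals $1$ near $\bar u$ and is supported in a ball around $\bar u$ on which $\|\Gamma-I\|\le1/2$.

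Let $\kappa$ be a smooth radial probability density on $\mathbb R^d$, supported in $|y|\le1/2$. Define
$$F_r=\mathbf 1_{\{|\cdot|\le r\}}*n^d\kappa(n\,\cdot),\qquad \omega(x)=\int e^{\langle y,x\rangle}\kappa(y)\,dy.$$
The weight $\omega$ is radial, increases with $|x|$, and satisfies $ce^{c|x|}\le\omega(x)\le e^{|x|}$. It will absorb the factors $C_r$ at the end. Our goal is the bound
$$\big|\mathbf E[\mathbf 1_G\,\rho(N/n)\,\omega(S)F_r(S)]-\mathbf E\,\omega(Z)F_r(Z)\big|\le C_rn^{-\gamma}.\tag{1}$$
By Fourier inversion and a linear change of variables, the first expectation equals
$$\int_{|z|\le1}\int_{\mathbb R^d}\mathbf E\big[\mathbf 1_G\,g(V,N/n)\,e^{\langle z+\mathrm i\theta,M\rangle}\big]\,d\theta\,dz,\tag{2}$$
where
$$g(V,u)=(2\pi)^{-d}\rho(u)\,(\det Q)\,\kappa(Q^{1/2}z)\,\hat F_r(Q^{1/2}\theta).$$

We will repeatedly use the following identity, valid for real random variables $a\ge0$ and $b$ with $\mathbf Ea<\infty$:
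$$(\mathbf Ea)^2-|\mathbf E\,ae^{\mathrm ib}|^2=\mathbf E\big[aa'(1-\cos(b-b'))\big].\tag{3}$$
Let $\mathbf E_X$ denote expectation given $X_1,\dots,X_n$. Take $k\in\mathbb R^d$, $\sigma\in\mathbb R^J$, $|z|\le1$ and $\tilde z\in[-1,1]^J$, and put $w_j=k(e_j-e_0)\in\mathbb R^p$. On $G_0$ each row makes a bounded contribution to $M$ and $L$. Applying (3) to each row therefore gives
$$\big|\mathbf E_Xe^{\langle z+\mathrm i\sqrt nk,M\rangle+\tilde z\cdot L+\mathrm i\sigma\cdot N}\big|\le\mathbf E_Xe^{\langle z,M\rangle+\tilde z\cdot L}\,\exp\Big(-c\sum_{i=1}^n\sum_{j=1}^J\big[1-\cos(w_j\cdot(X_i-\bar X)+\sigma_j)\big]\Big).\tag{4}$$
On $G$, the first factor on the right is at most $C$ by Hoeffding's lemma [9].

### 2.2 Low frequencies

We begin with the part of (2) where $|\theta|\le c_0\sqrt n$, for a small constant $c_0$. Condition on a sample $X_1,\dots,X_n$ in $G$. Then $(M,L)$ is a sum of independent centered vectors $H_i$ with
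$$|H_i|\le Cv_i,\qquad v_i=n^{-1/2}(1+|X_i-\bar X|).$$
Put $\Lambda=\sum v_i^4\ge1/n$. We have $\sum v_i^2\le C$, hence $(\sum v_i^3)^2\le C\Lambda$. Unconditionally, $\mathbf E\Lambda\le C/n$.

For $\zeta=(z+\mathrm i\theta,\mathrm it)$ with $t\in\mathbb R^J$, let
$$\alpha_i=\mathbf E_Xe^{\zeta\cdot H_i},\qquad \beta_i=e^{\mathbf E_X(\zeta\cdot H_i)^2/2},\qquad \mu_i=\tfrac16\mathbf E_X(\zeta\cdot H_i)^3.$$
Both $|\alpha_i|$ and $|\beta_i|$ are at most $e^{Cv_i^2}$. Moreover,
$$\alpha_i-\beta_i=O(|\zeta|^3v_i^3),\qquad \alpha_i-\beta_i(1+\mu_i)=O(|\zeta|^4v_i^4),$$
by Taylor's formula if $|\zeta|v_i\le1$ and trivially otherwise.

Suppose $|\theta|,|t|\le c_0\sqrt n$ and $|X_i|\le b_0$. The numbers
$$y_{ij}=n^{-1/2}\big((X_i-\bar X)^T\theta(e_j-e_0)+t_j\big)$$
then lie in $[-1,1]$. Hence $|\alpha_i|$ and $|\beta_i|$ are at most $\exp(Cv_i^2-c\sum_jy_{ij}^2)$, the former by (3). By the definition of $G$, the sum of $y_{ij}^2$ over these $i$ and all $j$ is at least $c(|\theta|^2+|t|^2)$. So any product that takes $\alpha_i$ or $\beta_i$ for each $i$, with at most two indices omitted, is $O(e^{-c(|\theta|^2+|t|^2)})$. Lindeberg's telescoping of $\prod\alpha_i-\prod\beta_i$, applied twice, yields
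$$\prod_i\alpha_i=\Big(1+\sum_i\mu_i\Big)\prod_i\beta_i+O\big(\Lambda e^{-c|\theta|^2}\big).\tag{5}$$

The main term is $O(e^{-c|\theta|^2})$ for all real $\theta,t$, and it is the transform of a signed measure $\mathcal P$. Since $\sum(X_i-\bar X)=0$, the vectors $M$ and $L$ are uncorrelated. Thus under $\mathcal P$ the pair $(V^{-1/2}M,L)$ has density
$$\varphi(x)\varphi_L(l)\big(1+P_3(x,l)\big).$$
Here $\varphi_L$ is a fixed centered normal density, and $P_3$ is an odd cubic polynomial with coefficients $O(\sqrt\Lambda)$.

The derivatives of $g$ of order $j$ in $u$ are at most $C_r(1+|\theta|)^j$. Therefore
$$g(V,N/n)=\int\hat g(s)e^{\mathrm is\cdot L/\sqrt n}ds,\qquad \int(1+|s|)^j|\hat g(s)|\,ds\le C_r(1+|\theta|)^{j+J+1}.$$
We use (5) for $|s|\le c_0n$, and the last bound with $j=J+d+3$ for $|s|>c_0n$. This shows that replacing the conditional law of $(M,L)$ by $\mathcal P$ changes the low-frequency integral by at most $C_r\Lambda$. Under $\mathcal P$, the frequencies $|\theta|>c_0\sqrt n$ contribute at most $C_r/n$. We add them back and undo the Fourier inversion, which gives
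$$\iint\omega(x)F_r(x)\,\rho(u)\,(\det\Gamma(u))^{p/2}\varphi\big(x\Gamma(u)^{1/2}\big)\Big(1+P_3\big(x\Gamma(u)^{1/2},l\big)\Big)\varphi_L(l)\,dx\,dl,$$
where $u=\bar u+l/\sqrt n$.

Expand the integrand in $u$ around $\bar u$. All its derivatives in $u$ have Gaussian decay in $x$. In the part without $P_3$, the linear term integrates to zero, leaving $\mathbf E\,\omega(Z)F_r(Z)+O(1/n)$. In the part with $P_3$, the term of order zero is odd in $(x,l)$, and the remainder is $O(\sqrt{\Lambda/n})=O(\Lambda)$. Taking expectations over $G$, we obtain the following.

**Lemma 1.** *The part of (2) with $|\theta|\le c_0\sqrt n$ differs from $\mathbf E\,\omega(Z)F_r(Z)$ by at most $C_r/n$.*

### 2.3 High frequencies

Now let $\theta=\sqrt n\,k$ with $|k|>c_0$, and put $\varepsilon=|k|/\sqrt n$. By the classical asymptotics of Bessel functions, the Fourier transform of the unit ball has the form $\sum_\pm e^{\pm\mathrm i|\theta|}b_\pm(|\theta|)$, where $|b_\pm^{(j)}(t)|\le C_jt^{-(d+1)/2-j}$ for $t>0$. Since $\hat\kappa$ decreases rapidly,
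$$g=r^{\frac{d-1}2}(\sqrt n|k|)^{-\frac{d+1}2}(1+\varepsilon)^{-J-d-6}\sum_\pm g_\pm e^{\mathrm ih_\pm},\qquad h_\pm(V,u)=\pm r\sqrt n\,|Q^{1/2}k|.\tag{6}$$
The functions $g_\pm(V,u)$ vanish for $u$ outside the support of $\rho$. They and their derivatives of any fixed order are bounded uniformly in $n,r,z,k$. The derivatives of $h_\pm$ are $O(nr\varepsilon)$. Fix $z$ and a sign, write $h=h_\pm$, and consider
$$I(k)=\mathbf E\big[\mathbf 1_G\,g_\pm(V,N/n)\,e^{\mathrm ih(V,N/n)+\langle z+\mathrm i\sqrt nk,M\rangle}\big].$$

**Averaging over the response indicators.** Let $m=\lfloor n/2\rfloor$, and let $\hat\psi$ be the empirical characteristic function of $X_1,\dots,X_m$. Put
$$\hat\Psi(k)=\sum_{j=1}^J\big(1-|\hat\psi(w_j)|^2\big).$$
Choose an index $j_*$, depending only on $k$, such that $w=w_{j_*}$ satisfies $c|k|\le|w|\le C|k|$. Let $\vartheta=\arg\hat\psi(w)$, and write $|x|_{2\pi}$ for the distance from $x$ to $2\pi\mathbb Z$.

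For $0\le t\le1$ we have $1-t\cos x\ge c(1-t^2+|x|_{2\pi}^2)$. Keeping only the terms $i\le m$, we see that the last factor in (4) is at most
$$\exp\big(-cn\hat\Psi(k)-cn\,|w\cdot\bar X-\sigma_{j_*}-\vartheta|_{2\pi}^2\big).$$

Suppose that a function $f$ on $\mathbb R^J$ and its derivatives up to order $J+2$ are bounded by $A(1+|l|)^C$. Both $f$ and $\sigma$ may depend on the $X_i$. Then
$$f(l)=\prod_j\cosh l_j\int\tilde f(s)e^{\mathrm is\cdot l}ds,\qquad|\tilde f(s)|\le CA(1+|s|)^{-J-2}.$$
The product of hyperbolic cosines is the average of $e^{\tilde z\cdot l}$ over $\tilde z\in\{\pm1\}^J$. Apply (4) with $\sigma+s/\sqrt n$ in place of $\sigma$, and use
$$\exp\big(-cn|x-s_{j_*}/\sqrt n|_{2\pi}^2\big)\le C(1+|s|)^{3/2}(1+\sqrt n|x|_{2\pi})^{-3/2}.$$
Integrating over $s$, we get on $G$
$$\big|\mathbf E_X\big[f(L)e^{\mathrm i\sigma\cdot N+\langle z+\mathrm i\sqrt nk,M\rangle}\big]\big|\le CA\,\Xi(\sigma),\qquad \Xi(\sigma)=\frac{e^{-cn\hat\Psi(k)}}{\big(1+\sqrt n\,|w\cdot\bar X-\sigma_{j_*}-\vartheta|_{2\pi}\big)^{3/2}}.\tag{7}$$

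Take $\sigma=\sigma_V:=n^{-1}\nabla_uh(V,\bar u)$. The derivatives of positive order of
$$l\mapsto h(V,\bar u+l/\sqrt n)-\sqrt n\,\sigma_V\cdot l$$
are $O(r\varepsilon(1+|l|))$. So (7) applies to the integrand of $I(k)$ with $A=C(1+r\varepsilon)^{J+2}$. Let $\sigma_I$ be the nonrandom value of $\sigma_V$ at $V=I$. Since $\sqrt n|\sigma_V-\sigma_I|\le Cr\varepsilon U$, the conditional expectation of the integrand has modulus at most
$$C_r(1+\varepsilon)^{J+4}(1+U)^{3/2}\,\Xi(\sigma_I).\tag{8}$$

**Averaging over the complete variables.** The quantity $\Xi(\sigma_I)$ is small unless $w\cdot\bar X$ falls in an arc of length about $n^{-1/2}$. As $w\cdot\bar X$ fluctuates on the scale $|k|n^{-1/2}$, we gain a factor $1/|k|$. Precisely, with
$$\Psi(k)=\mathbf E\big[1-\cos\big((X-X')^Tk(\xi-\xi')\big)\big],$$
we claim that
$$\mathbf E\big[(1+U)^{7/4}\,\Xi(\sigma_I)\big]\le C(1+\varepsilon)^2|k|^{-1}e^{-cn\Psi(k)}.\tag{9}$$

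Define $U_1$ and $U_2$ like $U$, with the sum restricted to $i\le m$ and $i>m$ respectively. For small $t\in\mathbb R^p$,
$$\Big|\mathbf E\Big[(1+U_2^2)\,e^{\mathrm it\cdot\sum_{i>m}X_i}\Big]\Big|\le C(1+n|t|^2)e^{-cn|t|^2}.$$
To see this, expand $U_2^2$ as a double sum and use $|\mathbf Ee^{\mathrm it\cdot X}|\le e^{-c|t|^2}$. The diagonal terms are controlled by $\mathbf E|X|^4$, and the others by $|\mathbf E[(X,XX^T-I)e^{\mathrm it\cdot X}]|\le C|t|$.

Let $T=\lceil c\sqrt n/(1+\varepsilon)\rceil$ with $c$ small. The Fejér kernel gives
$$\mathbf 1\{|x|_{2\pi}\le n^{-1/2}\}\le\frac CT\sum_{|j|<T}\Big(1-\frac{|j|}T\Big)e^{\mathrm ijx}.$$
The vectors $t=jw/n$ with $|j|<T$ are small. Hence, uniformly in $y$,
$$\mathbf E\big[(1+U_2^2)\mathbf 1\{|w\cdot\bar X-y|_{2\pi}\le n^{-1/2}\}\,\big|\,X_1,\dots,X_m\big]\le\frac CT\sum_{j\in\mathbb Z}e^{-cj^2\varepsilon^2}\le\frac{C(1+\varepsilon)^2}{|k|}.$$
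Both $\vartheta$ and $\hat\Psi$ depend only on $X_1,\dots,X_m$, and $1+U\le(1+U_1)(1+U_2)$. Summing over consecutive arcs, we bound the left side of (9) by
$$C(1+\varepsilon)^2|k|^{-1}\,\mathbf E\big[(1+U_1)^{7/4}e^{-cn\hat\Psi(k)}\big].$$

Up to the factor $1-1/m$, $\hat\Psi(k)$ is a $U$-statistic with the bounded nonnegative kernel $\sum_j(1-\cos w_j\cdot(x_1-x_2))$. Its mean is at least $c\Psi(k)$, because $\sqrt{1-\cos}$ is even and subadditive. Hoeffding's representation of a $U$-statistic as an average of means of IID terms [9], together with Jensen's inequality, gives $\mathbf Ee^{-tn\hat\Psi(k)}\le e^{-c(t)n\Psi(k)}$ for each fixed $t>0$. Hölder's inequality and $\mathbf EU_1^2\le C$ now prove (9).

**Integration over $k$.** The function $\sqrt\Psi$ is even and subadditive, and $\Psi(k)\ge c|k|^2$ near the origin. Take any closed cube of sufficiently small fixed size, and let $k_0$ minimize $\Psi$ on it. On this cube $4\Psi(k)\ge\Psi(k-k_0)\ge c|k-k_0|^2$, so
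$$n^{d/2}\int_{\text{cube}}e^{-cn\Psi(k)}dk\le C.\tag{10}$$
A shell $K<|k|\le2K$ is covered by $O(K^d)$ such cubes. Combining (6) and (8)–(10) gives the next lemma.

**Lemma 2.** *For $K\ge c_0$, the frequencies $\theta=\sqrt nk$ with $K<|k|\le2K$ contribute to (2) at most*
$$C_r\,r^{\frac{d-1}2}\,n^{-\frac{d+1}4}\,K^{\frac{d-3}2}\,(1+K/\sqrt n)^{-d}.$$

Summing over $K=c_0,2c_0,4c_0,\dots$ gives $C_rn^{-(d+1)/4}$ if $d\le2$, and $C_r/n$ if $d\ge4$. This proves (1) for $d\ne3$.

### 2.4 Three degrees of freedom

For $d=3$ the same sum gives $C_rn^{-1}\log n$, and we now remove the logarithm. Let $\delta$ be a small constant. By Lemma 2, the shells with $K<1$, those with $r<K^{-1/4}$ and those with $(1+r)K>\delta\sqrt n$ contribute at most $C_r/n$ in total. So assume
$$K\ge1,\qquad r\ge K^{-1/4},\qquad(1+r)K\le\delta\sqrt n.$$

**Linearizing the phase.** Put
$$h_1=\pm\frac r{2\sqrt n|k|}\sum_i\big(|k^TX_i|^2+|k\xi_i|^2\big).$$
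This is the first-order expansion of $h$ in the sample moments. It is affine in $N$, with gradient $\sigma_I$. On $G$ and on the support of $\rho$, the difference $h-h_1$, viewed as a function of $L=l$, is $O(r\varepsilon(1+U+|l|)^2)$ together with its derivatives.

If $\varepsilon(1+U)^2\le1$, apply (7) to $f=g_\pm e^{\mathrm i(h-h_1)}-g_\pm(I,\bar u)$, with $\sigma=\sigma_I$ and $A=C_r\varepsilon(1+U)^2$. Here we use $n^{-1/2}\le\varepsilon$. Otherwise, bound the two terms separately by (8) and (7). Since $\min\{1,\varepsilon(1+U)^2\}\le\varepsilon^{1/8}(1+U)^{1/4}$, inequality (9) gives
$$|I(k)|\le C|I_1(k)|+C_r\,\varepsilon^{1/8}|k|^{-1}e^{-cn\Psi(k)},\qquad I_1(k)=\mathbf E\big[\mathbf 1_G\,e^{\mathrm ih_1+\langle z+\mathrm i\sqrt nk,M\rangle}\big].\tag{11}$$

If $p=3$, we replace $G$ by $G_0$ in the definition of $I_1$. For bounded $y$ we have $\mathbf E[\mathbf 1_{\{|X|\le\sqrt n\}}e^{y\cdot X/\sqrt n}]\le1+C/n$, so conditioning on the $\xi_i$ gives $\mathbf E[\mathbf 1_{G_0}e^{4\langle z,M\rangle}]\le C$. By (4) and Hölder's inequality, the replacement costs at most
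$$C\,\mathbf P(G^c)^{1/2}\big(\mathbf Ee^{-cn\hat\Psi(k)}\big)^{1/4}\le C\varepsilon|k|^{-1}e^{-cn\Psi(k)}.$$
Thus (11) remains valid.

**Conditioning on the scalar variable.** Let $(W,\eta)=(X,\xi)$ if $p=3$, and $(W,\eta)=(\xi,X)$ if $p=1$. In both cases $k,W\in\mathbb R^3$ and $M=n^{-1/2}\sum(\eta_i-\bar\eta)W_i$. For a real polynomial $P$ on $\mathbb R^3$ of degree at most two with $P(0)=0$, define
$$D_t(k,P)^2=\mathbf E\big[1-\cos\big(t\,k\cdot(W-W')+P(W)-P(W')\big)\big],\qquad D(k,P)^2=\mathbf E\,D_\eta(k,P)^2.$$
Both $D_t$ and $D$ are even and subadditive in $(k,P)$, and $\Psi(k)\le4D(k,P)^2$. Put
$$P_{k,y}(x)=\frac1{\sqrt n}\Big(\pm\frac{r(k\cdot x)^2}{2|k|}-y\,k\cdot x\Big),\qquad y_n=\sqrt n\,\bar\eta.$$

Given the $\eta_i$, the expectation in $I_1$ factorizes, and the phase of the $i$th factor is $\eta_ik\cdot W_i+P_{k,y_n}(W_i)$. We apply (3) to each factor. The product of the expected real weights is bounded. When $p=3$, the truncation at $\sqrt n$ changes each $D_t^2$ by only $O(n^{-2})$. Hence
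$$|I_1(k)|\le C\,\mathbf E\Big[\mathbf 1\{|y_n|\le C\sqrt n\}\exp\Big(-c\sum_{i\le m}D_{\eta_i}(k,P_{k,y_n})^2\Big)\Big].$$

Changing $y$ by at most $1/K$ changes $D_t(k,P_{k,y})$ by $O(n^{-1/2})$. After adjusting constants, we may therefore replace the exponential by its average over $|y-y_n|\le1/K$. The nonuniform Berry–Esseen theorem [12] bounds the error of the normal approximation at $x$ by $Cn^{-1/2}(1+|x|)^{-3}$. Applied to $\sum_{i>m}\eta_i$, it gives
$$\mathbf P\big(|y_n-y|\le1/K\,\big|\,\eta_1,\dots,\eta_m\big)\le\frac CK\,(1+|y|)^{-2}\Big(1+\Big|n^{-1/2}\sum_{i\le m}\eta_i\Big|\Big)^2.$$
By the Cauchy–Schwarz inequality and the independence of $\eta_1,\dots,\eta_m$,
$$|I_1(k)|\le C\int_{|y|\le C\sqrt n}(1+|y|)^{-2}\,e^{-cnD(k,P_{k,y})^2}\,dy.\tag{12}$$

Fix four affinely independent points $a_0,\dots,a_3$ in the support of $W$. Let $\nabla_*P$ be the gradient of the affine function that agrees with $P$ at these points. For $(k,P)$ in a fixed neighbourhood of zero,
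$$|k|+|\nabla_*P|\le C\,D(k,P).\tag{13}$$
Indeed, in such a neighbourhood $D^2$ dominates a multiple of the quadratic form
$$\mathbf E\big[(\eta\,k\cdot(W-W')+P(W)-P(W'))^2\,;\ |\eta|,|W|,|W'|<b_1\big].$$
Choose $b_1$ so that the truncation retains the $a_i$ and two points of the support of $\eta$. If the form vanishes, then $k=0$ and $P$ is constant on the $a_i$. The linear map $(k,P)\mapsto(k,\nabla_*P)$ thus vanishes on the kernel of the form, which proves (13).

Fix an integer $j$ with $|j|\le C\sqrt n$, and let
$$E=\big\{k:\ K\le|k|\le2K,\ \ \sqrt n\,D(k,P_{k,y})\le K^{1/4}\text{ for some }y\in[j,j+1]\big\}.$$
If $y_0$ minimizes $D(k,P_{k,y})$ on $[j,j+1]$, then (13) gives, on this interval,
$$2D(k,P_{k,y})\ge D(0,P_{k,y}-P_{k,y_0})\ge cK|y-y_0|/\sqrt n.$$
We split the exponent in (12) into three equal parts and use this bound, the inequality $\Psi\le4D^2$ and the definition of $E$. The result is
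$$\int_j^{j+1}e^{-cnD(k,P_{k,y})^2}dy\le\frac CK\,e^{-cn\Psi(k)}\big(\mathbf 1_E(k)+e^{-c\sqrt K}\big).\tag{14}$$

**The set $E$ is sparse.** Let $E^\delta$ be the $\delta$-neighbourhood of $E$. We show that
$$\operatorname{vol}(E^\delta)\le CK^{3-c}.\tag{15}$$
Define $B(k)=|k|^{-1}\nabla_*\big((k\cdot x)^2\big)$. This map is even, positively homogeneous of degree one, Lipschitz, and analytic away from the origin.

Let $\nu$ be a unit vector. Suppose that $x_1,\dots,x_4\in E^\delta\cap\nu^\perp$ satisfy $\sum s_ix_i=0$, where $(s_i)=(1,-1,-1,1)$. Choose $k_i\in E$ within $\delta$ of $x_i$, with corresponding $y_i\in[j,j+1]$, and set
$$k^*=\sum s_ik_i,\qquad P^*=\sum s_iP_{k_i,y_i}.$$
Writing $y_i=j+(y_i-j)$ shows that $k^*$ and the coefficients of $P^*$ are $O(\delta)$, and that
$$\sqrt n\,\nabla_*P^*=\pm\frac r2\sum s_iB(k_i)-jk^*-\sum s_i(y_i-j)k_i.$$
By subadditivity and (13), $\sqrt n(|k^*|+|\nabla_*P^*|)\le CK^{1/4}$. In particular $|jk^*|\le CK^{1/4}$. Take the inner product of the last display with $\nu$. Using $|\nu\cdot k_i|\le\delta$, $r\ge K^{-1/4}$ and the Lipschitz property of $B$, we obtain
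$$|\Phi|\le CK^{1/2},\qquad\text{where }\ \Phi(\nu,x_1,\dots,x_4)=\sum s_i\,\nu\cdot B(x_i).\tag{16}$$

The function $\Phi$ is analytic on the manifold
$$\Big\{(\nu,x_1,\dots,x_4):\ |\nu|=1,\ x_i\in\nu^\perp\setminus\{0\},\ \sum s_ix_i=0\Big\}.$$
This manifold is connected, being a vector bundle over the sphere with four subbundles of codimension two removed. At $(x_i)=(k,-k,3k,k)$ we have $\Phi=-2\nu\cdot B(k)$. If $B(k)=\lambda k$, then $t^2-\lambda|k|t$ takes the same value at the four numbers $t=k\cdot a_i$, which is impossible when these are distinct. Hence $\Phi$ is not identically zero.

We use a standard consequence of the Weierstrass preparation theorem. For a nonzero analytic function on a connected manifold, the part of a compact set on which its modulus is at most $t$ has measure $O(t^c)$.

Let $\mathcal A=K^{-1}E^\delta$, which lies in $\{1/2\le|x|\le3\}$, and let $|\mathcal A_\nu|$ be the area of $\mathcal A_\nu=\mathcal A\cap\nu^\perp$. By the Cauchy–Schwarz inequality, the quadruples in $\mathcal A_\nu$ with $\sum s_ix_i=0$ have measure
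$$\int(\mathbf 1_{\mathcal A_\nu}*\mathbf 1_{-\mathcal A_\nu})^2\ge c|\mathcal A_\nu|^4.$$
By (16) and homogeneity, all of them satisfy $|\Phi|\le CK^{-1/2}$. Thus $\int|\mathcal A_\nu|^4d\nu\le CK^{-c}$. Since $\int|\mathcal A_\nu|\,d\nu=2\pi\int_{\mathcal A}|x|^{-1}dx$, Hölder's inequality gives (15).

By (15), $E$ is covered by $O(K^{3-c})$ cubes of small fixed size. So (10), (11), (12) and (14) give
$$n^{3/2}\int_{K<|k|\le2K}|I(k)|\,dk\le C_rK^2\big(K^{-c}+(K/\sqrt n)^{1/8}\big).$$
By (6), the shell contributes at most $C_rn^{-1}\big(K^{-c}+(K/\sqrt n)^{1/8}\big)$ to (2). Summing over dyadic $K$ between $1$ and $\sqrt n$ proves the following.

**Lemma 3.** *If $d=3$, the part of (2) with $|\theta|>c_0\sqrt n$ has modulus at most $C_r/n$.*

### 2.5 The general case

Lemmas 1–3 establish (1) for every $d$. It remains to remove the smoothing, the weight and the cutoffs. Consider the signed measure
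$$\mu(\cdot)=\mathbf E\big[\mathbf 1_G\,\rho(N/n)\,\mathbf 1\{S\in\cdot\}\big]-\mathbf P(Z\in\cdot),$$
and put $\Omega(r)=\int_{|x|\le r}\omega\,d\mu$. With $F_s=0$ for $s\le0$, we have $F_{r-1/n}\le\mathbf 1_{\{|\cdot|\le r\}}\le F_{r+1/n}$. The corresponding Gaussian expectations differ by $O(1/n)$, so (1) gives $|\Omega(r)|\le C_rn^{-\gamma}$. Writing $\omega(s)$ for the value of $\omega$ on $|x|=s$, Fubini's theorem gives
$$\big|\mu(|x|>r)\big|=\Big|\int_r^\infty\big(\Omega(s)-\Omega(r)\big)\,d\big(-1/\omega(s)\big)\Big|\le Cn^{-\gamma}e^{-cr}.$$

The event $\rho(N/n)<1$ has probability $O(e^{-cn})$, and $A_n\le np$. It therefore contributes $O(n^{-1}e^{-cr})$ to $\mathbf P(A_n>r^2)$. Outside this event, and for nonsingular $V$, we have $A_n\le2|V^{-1/2}M|^2$. Here $V^{-1/2}M=\sum x_i\xi_i^T$, where the vectors $x_i=(nV)^{-1/2}(X_i-\bar X)$ satisfy $\sum|x_i|^2=p$. By Hoeffding's inequality, applied given the $X_i$, the event $G^c$ contributes at most $C\,\mathbf P(G^c)e^{-cr^2}$. This completes the proof of our main result.

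**Theorem 1.** *Assume (A), and let $\gamma=\min\{1,(pq+1)/4\}$. There are constants $c,C>0$, depending only on the laws of $X$ and $R$, such that for all $n$ and all $x\ge0$,*
$$\big|\mathbf P(A_n\le x)-\mathbf P(\chi^2_{pq}\le x)\big|\le C\,n^{-\gamma}e^{-c\sqrt x}.$$
*In particular, the test with nominal level $\alpha$ has size $\alpha+O(n^{-\gamma})$, uniformly in $\alpha$.*

## 3 Sharpness of the rates

### 3.1 At least three degrees of freedom

The two sample covariance matrices are nonsingular with probability $1-O(e^{-cn})$. Indeed, each of a linear number of disjoint groups of rows ensures this with a fixed positive probability. In that case $A_n=n\operatorname{tr}(\Pi_X\Pi_R)$, where $\Pi_X$ and $\Pi_R$ project onto the spans of the centered columns.

By independence, permuting the rows of $R$ does not change the law of the sample. The average of $\Pi_R$ over these permutations is $\frac q{n-1}(I-\frac1n\mathbf 1\mathbf 1^T)$. Hence
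$$\mathbf EA_n-d=\frac d{n-1}+O(e^{-cn}).$$
For $d\ge3$, integrating the tails and using Theorem 1 gives, for every $x_0>0$,
$$|\mathbf EA_n-d|\le x_0\Delta_n+\frac Cn\int_{x_0}^\infty e^{-c\sqrt x}dx.$$
A large fixed $x_0$ yields $\Delta_n\ge c/n$.

### 3.2 One or two degrees of freedom

Let all coordinates of $X$ and $R$ be independent Bernoulli$(1/2)$ variables. After standardization, one of the two vectors is a random sign $\eta$, and the other is a vector $W$ of $d$ independent signs. Fix a smooth nonzero function $b\ge0$ supported in $[1,2]$, and put $f(s)=b(s)e^{\mathrm i\pi\sqrt n\,s}$. The total variation of $f$ is $O(\sqrt n)$, and $\mathbf Ef(|Z|)=O(1/n)$. Therefore
$$\big|\mathbf Ef(\sqrt{A_n})\big|\le C\sqrt n\,\Delta_n+C/n.\tag{17}$$

Let $d=2$, and put
$$(\zeta,x,y,v)=n^{-1/2}\sum_i\big(\eta_iW_i,\ W_i,\ \eta_i,\ W_{i1}W_{i2}\big)\in\mathbb R^6.$$
The summands are bounded, centered lattice vectors with identity covariance. We have $M=\zeta-yx/\sqrt n$. Except with probability $O(1/n)$, all six coordinates are at most $\log n$ in absolute value. Expanding the sample covariance matrices then gives
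$$A_n=|\zeta|^2-\frac2{\sqrt n}\big(y\,x\cdot\zeta+v\zeta_1\zeta_2\big)+O\big(n^{-1}\log^Cn\big),$$
and hence
$$f(\sqrt{A_n})=b(|\zeta|)\,e^{\mathrm i\pi\sqrt n|\zeta|}\exp\Big(-\mathrm i\pi\,\frac{y\,x\cdot\zeta+v\zeta_1\zeta_2}{|\zeta|}\Big)+O(n^{-1/3}).$$

By the lattice local limit theorem [4, §22], the point probabilities of $(\zeta,x,y,v)$ equal the normal density times the cell volume, with total error $O(n^{-1/2})$. For fixed $\zeta$, the sum over $(x,y,v)$ is a Riemann sum of mesh $O(n^{-1/2})$. Evaluating the resulting Gaussian integral, we find
$$\mathbf Ef(\sqrt{A_n})=\frac4n\sum_{\sqrt n\zeta\in(n+2\mathbb Z)^2}a(\zeta)\,e^{\mathrm i\pi\sqrt n|\zeta|}+O(n^{-1/3}),\qquad a(\zeta)=\frac{b(|\zeta|)\varphi(\zeta)}{\sqrt{1+\pi^2}}\exp\Big(-\frac{\pi^2\zeta_1^2\zeta_2^2}{2|\zeta|^2}\Big).$$
By Poisson summation, the main term equals
$$\sum_{j\in\mathbb Z^2}(-1)^{n(j_1+j_2)}\int a(\zeta)\,e^{\mathrm i\pi\sqrt n(|\zeta|-j\cdot\zeta)}d\zeta.$$

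If $|j|\ne1$, the gradient of $|\zeta|-j\cdot\zeta$ has norm at least $c(1+|j|)$. Integration by parts shows that these terms sum to $O(1/n)$. If $|j|=1$, the gradient vanishes only on the ray through $j$. Stationary phase in the angular variable shows that each of these four terms equals
$$(-1)^ne^{\mathrm i\pi/4}\,n^{-1/4}\Big(\int_1^2a(s,0)\sqrt{2s}\,ds+o(1)\Big).$$
So $|\mathbf Ef(\sqrt{A_n})|\ge cn^{-1/4}$, and (17) gives $\Delta_n\ge cn^{-3/4}$.

For $d=1$ the variable $v$ is absent and $e^{\mathrm i\pi\sqrt n|\zeta|}=(-1)^n$. The same expansion gives
$$|\mathbf Ef(\sqrt{A_n})|\to(1+\pi^2)^{-1/2}\,\mathbf E\,b(|Z|)>0,$$
so $\Delta_n\ge cn^{-1/2}$. We collect these conclusions.

**Theorem 2.** *The exponent $\gamma$ in Theorem 1 is optimal for all $p$ and $q$. More precisely, for all sufficiently large $n$:*

1. *if $pq\ge3$, then $c/n\le\Delta_n\le C/n$ for every distribution satisfying (A);*
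2. *if $pq\le2$ and the coordinates of $X$ and $R$ are independent Bernoulli$(1/2)$ variables, then $\Delta_n\ge cn^{-(pq+1)/4}$.*

**Remark 1.** Theorem 1 is false for the linearized statistic $|n^{-1/2}\sum X_i\xi_i^T|^2$. Take independent signs, with $q=1$, $p=d\in\{3,4\}$ and $n=2m$. This statistic has an atom at $2$ of mass at least $c\,r_d(m)n^{-d/2}$, where $r_d(m)$ counts the representations of $m$ as a sum of $d$ squares. Jacobi's formula $r_4(m)=8\sum_{t\mid m}t$, for odd $m$, shows that $r_4(m)/m$ is unbounded. Since $r_4(m)=\sum_jr_3(m-j^2)$, the ratio $r_3(m)/\sqrt m$ is unbounded too. In both cases the error is not $O(1/n)$.

## 4 A note on univariate nonresponse

When only one variable has missing values, $A_n$ coincides with Little's statistic [10], computed with the maximum likelihood covariance estimate [1, Theorem 5]. Theorems 1 and 2 with $q=1$ therefore give the following.

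**Corollary 1.** *Under (A) and univariate nonresponse, the Kolmogorov distance between Little's statistic and $\chi^2_p$ is $O(n^{-1/2})$ for $p=1$ and $O(n^{-3/4})$ for $p=2$, and both orders are attained. For $p\ge3$ it has exact order $n^{-1}$.*

**Remark 2.** If $X$ and $R$ are dummy codings of two categorical variables, $A_n$ is Pearson's statistic for independence. Under independence and multinomial sampling with positive cell probabilities, its $\chi^2$ approximation thus has error of exact order $1/n$ for every table with at least three degrees of freedom.

## 5 Concluding remarks

The assumptions under which [1] proves convergence already give the rate $n^{-\min\{1,(pq+1)/4\}}$, for discrete and continuous data alike, and this rate is optimal for every $p$ and $q$. Our constants depend on the distributions and are not explicit, and the dimensions are fixed. We have not treated the extended statistic of [2], whose covariance matrix lacks the product form used here.
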